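# Exact Orders of Variation of Random Functions with Respect to Gaussian Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least $l_1$-norm of output weights, called variation, is estimated for one-hidden-layer networks with Gaussian units of height one. The function to be represented is defined on $\{0,1\}^d$ and is drawn uniformly either from the sphere of radius $2^{d/2}$ or from the $\{-1,1\}$-valued functions. Known concentration arguments give lower bounds of about $2^{d/2}$. We show that, with probability tending to one, the variation is $\Theta(2^d/\sqrt{\ln d})$ for radial units with arbitrary centers and widths. For axis-aligned units it is $(c_*+o(1))(2+\sqrt3)^{d/2}/\sqrt d$, with an explicit constant $c_*\approx1.204$, while approximation within a fixed relative $l_2$-error costs only $12^{d/4+o(d)}$. For units with arbitrary covariance matrices, $2^{d/2}$ is correct up to polynomial factors.

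**Keywords:** one-hidden-layer networks, Gaussian units, variational norm, highly-varying functions, random functions on the Boolean cube.

## 1 Introduction

Shallow Gaussian networks can represent every function on a finite domain [1], but the representation may need very large output weights. Their least possible $l_1$-norm is the variation of the function with respect to the dictionary of units [2, 3].

Bengio et al. [4] proved that Gaussian support vector machines need exponentially many units for parity. Kůrková [5] proposed variation as a measure of such difficulty and showed that it is exponential for almost all functions. For kernel units centered in $\{0,1\}^d$, her Theorem 3(iii) yields lower bounds of order up to $2^{d/2}/\sqrt d$. Later work treats $\{-1,1\}$-valued functions [6] and dictionaries described by covering numbers [7].

These probabilistic bounds come from correlating the function itself with the units. When widths are free, some units are nearly constant, and this method stops at about $2^{d/2}$. The trivial upper bound is $2^d$.

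In this paper we close this exponential gap. The answer depends on the shape of the units.

| Units | Variation of a random function $f$ |
|---|---|
| Positive semidefinite kernel, $K(x,x)\le1$, centers in the cube | at least $(1-o(1))\Vert f\Vert_1=\Theta(2^d)$ |
| Radial Gaussians, any centers and widths | $\Theta(2^d/\sqrt{\ln d})$ |
| Axis-aligned Gaussians | $(c_*+o(1))(2+\sqrt3)^{d/2}/\sqrt d$ |
| Gaussians with any covariance | $2^{d/2}$ up to polynomial factors |

The second and third rows are the main results. Free centers and widths improve on a lookup table by a factor of order only $\sqrt{\ln d}$. One width per coordinate lowers the base of the exponential from $2$ to about $1.932$.

Variation with respect to axis-aligned Gaussians is a projective tensor norm. The closest work on such norms is by Aubrun and Müller-Hermes [8], who used Gaussian tensors and Hilbert space factorization to find their worst-case exponential growth. Here the worst case is $2^d$, and the typical value is exponentially smaller.

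Section 2 fixes notation and tools. Section 3 treats kernel and radial units, and Section 4 axis-aligned ones. Section 5 deals with approximation and general covariances, and Section 6 is a short discussion.

## 2 Preliminaries

Let $X=\{0,1\}^d$ and $m=2^d$. We identify the real functions on $X$ with $(\mathbb R^2)^{\otimes d}$ and put $\langle f,g\rangle=\sum_xf(x)g(x)$. The indicator of $y$ is $\delta_y$, and $x\oplus S$ is $x$ with the coordinates in $S$ flipped. The functions $\chi_S(x)=2^{-d/2}(-1)^{\sum_{i\in S}x_i}$ form an orthonormal basis, and $|S|$ is the *level* of $\chi_S$. Orthogonal projections onto ranges of levels are written $P_{\le k}$, $P_{>k}$, and so on.

For a bounded dictionary $G$, the *$G$-variation* is
$$\|f\|_G=\inf\{c>0: f/c\in\operatorname{cl}\operatorname{conv}(G\cup-G)\}.$$
As $X$ is finite, it equals the infimum of $\sum|w_i|$ over all representations $f=\sum w_ig_i$ with $g_i\in G$. For every $\psi$,
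$$\langle f,\psi\rangle\le\|f\|_G\,\sup_{g\in G}|\langle g,\psi\rangle|.\tag{1}$$
The bounds in [5] use $\psi=f$. Ours use other test functions.

For a kernel $K$, let $F_K=\{K(\cdot,y):y\in X\}$. A *Gaussian unit* is a function $\exp(-(x-c)^TA(x-c))$ on $X$, with $c\in\mathbb R^d$ and $A$ positive definite. The variations with respect to all units with scalar, diagonal and arbitrary $A$ are denoted $\|\cdot\|_{\rm rad}$, $\|\cdot\|_{\rm ax}$ and $\|\cdot\|_{\rm full}$. Each $\delta_y$ is a limit of radial units, so
$$\|f\|_{\rm full}\le\|f\|_{\rm ax}\le\|f\|_{\rm rad}\le\|f\|_1\le\sqrt m\,\|f\|_2.\tag{2}$$

A *random function* is uniformly distributed either on the sphere $\|f\|_2=\sqrt m$ or on $\{-1,1\}^X$. Statements about random functions cover both cases. If $\gamma$ has independent standard normal values, the two models are $\sqrt m\,\gamma/\|\gamma\|_2$ and $\operatorname{sgn}\gamma$. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. Throughout, $d$ is large and $C$ denotes absolute constants.

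We use standard facts from [9, 10]. An $L$-Lipschitz function of $\gamma$ has variance at most $L^2$, and each of its tails at distance $s$ from the mean has probability at most $e^{-s^2/2L^2}$. If $f$ is $\gamma$ or a random function, then $\Pr(|\langle f,g\rangle|>s\|g\|_2)\le2e^{-s^2/2}$. Hence, for any fixed set of at most $3^d$ functions $g$, w.h.p.
$$|\langle f,g\rangle|\le2\sqrt d\,\|g\|_2\quad\text{for all of them.}\tag{3}$$

By (2) and the Efron–Stein inequality, each of the three Gaussian variations of $\gamma$ and of $\operatorname{sgn}\gamma$ has variance at most $m$. Also $\|\gamma\|_2/\sqrt m\to1$ in probability. *In Theorems 1 and 2 it therefore suffices to estimate the expected variations of $\gamma$ and $\operatorname{sgn}\gamma$.*

The next lemma follows an idea from discrepancy theory due to Gluskin [11] and Rothvoss [12].

**Lemma 1.** *Let $D_1,\dots,D_n$ be closed convex sets, symmetric about the origin, with $p_j=\Pr(\gamma\notin D_j)\le1/2$. The point $z$ of $\bigcap D_j$ nearest to $\gamma$ satisfies $\mathbb E\|z-\gamma\|_2^2\le1+4\sum p_j$.*

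*Proof.* The Gaussian correlation inequality [13] gives $\Pr(\gamma\in\bigcap D_j)\ge\prod(1-p_j)\ge e^{-2\sum p_j}$. The distance $\Delta=\|z-\gamma\|_2$ is 1-Lipschitz, so $\Pr(\Delta=0)\le e^{-(\mathbb E\Delta)^2/2}$ and $\operatorname{Var}\Delta\le1$. ∎

## 3 Kernel and Radial Units

We start with the setting of [5, Theorem 3(iii)]. No positive semidefinite kernel does asymptotically better than the identity kernel, whose variation is $\|f\|_1$. The argument is elementary and related to margin bounds such as those in [14].

**Proposition 1.** *For each $d$, let $K$ be a symmetric positive semidefinite kernel on $X$ with $K(x,x)\le1$. A random function satisfies $\|f\|_{F_K}\ge(1-o(1))\|f\|_1$ w.h.p.*

*Proof.* First let $f=\operatorname{sgn}\gamma$ and suppose $f=Kw$. Let $Q$ project onto the eigenspaces of $K$ with eigenvalues at most $\sqrt m$. Then
$$\langle f,Qf\rangle^2=\langle w,KQf\rangle^2\le\langle w,Kw\rangle\langle f,KQf\rangle\le\|w\|_1\langle f,KQf\rangle .$$
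Since $\operatorname{tr}K\le m$, the rank of $I-Q$ is at most $\sqrt m$. So $\langle f,Qf\rangle=(1-o(1))m$ w.h.p. The last factor has mean at most $m$ and variance at most $2m^{3/2}$. Thus $\|w\|_1\ge(1-o(1))m$.

For the sphere we may take $f=\gamma$, and then $\|f\|_1=(\sqrt{2/\pi}+o(1))m$ w.h.p. If $K$ is singular, the variation is almost surely infinite. Otherwise let $w=K^{-1}\gamma$, and let $Y$ index the rows of $K^{-1}$ of Euclidean norm at most $m^{1/4}$.

Suppose $|X\setminus Y|\le m^{7/8}$. As $(K^{-1})_{xx}\ge1$, the sum $\sum_{x\in Y}w(x)\operatorname{sgn}\gamma(x)$ has mean at least $\sqrt{2/\pi}\,|Y|$. Its variance is at most $2m^{3/2}$, because the terms $\gamma(y)\operatorname{sgn}\gamma(x)$ belonging to different sets $\{x,y\}$ are uncorrelated. This gives the claim.

Suppose $|X\setminus Y|>m^{7/8}$. Each $x\notin Y$ has $|w(x)|\ge2m^{1/8}$ with probability $1-O(m^{-1/8})$. W.h.p. at least half of them do, and then $\|w\|_1\ge m$. ∎

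The next theorem shows how much is gained when every unit has its own width and its own center in $\mathbb R^d$.

**Theorem 1.** *There are constants $c_1,c_2>0$ such that a random function satisfies, w.h.p.,*
$$c_1\frac{2^d}{\sqrt{\ln d}}\le\|f\|_{\rm rad}\le c_2\frac{2^d}{\sqrt{\ln d}}.$$

*Proof.* For $A=aI$ put $t=e^{-a}$, $K_1=\begin{pmatrix}1&t\\t&1\end{pmatrix}$ and $K=K_1^{\otimes d}$. The unit centered at $y\in X$ is $K\delta_y$. With $\Psi(r)=\bigotimes_i(1,r_i)$, the unit centered at $c\in\mathbb R^d$ is
$$g=e^{-a\|c\|_2^2}\,\Psi(r),\qquad r_i=te^{2ac_i}.\tag{4}$$

*Lower bound.* Let $P=P_{\ge d/2}$. On level $k\ge d/2$, the eigenvalue of $K$ is $(1+t)^{d-k}(1-t)^k\le e^{-dt^2/2}$. Hence $\|P\psi\|_2^2\le e^{-dt^2/2}\langle\psi,K^{-1}\psi\rangle$, also for complex $\psi$ with the Hermitian product.

A unit $g$ with parameter $a$ has $\langle g,K^{-1}g\rangle\le1$, since the Gaussian kernel matrix on $X\cup\{c\}$ is positive semidefinite. The form $K_1^{-1}$ takes the value $1+|\zeta|^2/(1-t^2)$ at $(1,t+\zeta)$. Therefore
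$$\|Pg\|_2\le e^{-dt^2/4},\qquad\|P\Psi(t\mathbf 1+\zeta)\|_2\le\exp\Big(-\frac{dt^2}4+\frac{\|\zeta\|_2^2}{2(1-t^2)}\Big)\quad(\zeta\in\mathbb C^d).\tag{5}$$

Let $G_*$ consist of the units with $t\ge d^{-2/5}$. For $y\in X$, let $G_y$ consist of those with $t<d^{-2/5}$ and $\|c-y\|_\infty\le1/a$.

Every radial unit is an absolutely convex combination of units from these classes. Indeed, suppose $t<d^{-2/5}$ and $c_i$ is farther than $1/a$ from both $0$ and $1$. Then the $i$-th factor $g_i\in\mathbb R^2$ satisfies
$$\|K_1^{-1}g_i\|_1\le\frac{e^{-1/a}+e^{-a/4}}{1-e^{-a}}\le1.$$
So it is an absolutely convex combination of the factors centered at $0$ and $1$.

We claim that each of these $m+1$ classes satisfies
$$\mathbb E\sup_g|\langle\gamma,Pg\rangle|\le C\sqrt{\ln d}.\tag{6}$$
The class $G_*$ consists of products of vectors from $[0,1]^2$, so it has a $2^{-d}$-net of size $e^{O(d^2)}$. By (5), its expectation is $O(de^{-d^{1/5}/4}+2^{-d/2})$.

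By symmetry it remains to treat $G_0$. Divide it into cells indexed by integers $1\le j\le d^{1/10}+1$ and $l\ge1$:
$$j-1<t\sqrt d\le j,\qquad l-1\le\sqrt a\,\|c\|_2<l.$$
We have $|2ac_i|\le2$, and $t\sqrt{\ln(1/t)}$ increases for small $t$. So in such a cell
$$\|r-t\mathbf 1\|_2\le8ta\|c\|_2\le8jl\sqrt{(\ln d)/d}\le l/2.$$
Thus $r$ lies in a convex set $D$, the sum of a segment of length one and a ball of radius $8jl\sqrt{(\ln d)/d}$. All of $D$ is within $1+l/2$ of the point $(j/\sqrt d)\mathbf 1$.

Apply (5) at this point, together with Cauchy's estimate on discs of radius one. Both the norm and the Lipschitz constant of $P\Psi$ on $D$ are at most $L=\exp(-j^2/4+(2+l/2)^2)$. By (4) and the Sudakov–Fernique inequality, the cell contributes at most
$$e^{-(l-1)^2}L\,(3+16jl\sqrt{\ln d}).$$
Summing over $j$ and $l$ proves (6).

Now apply Lemma 1 to the $m+1$ sets $\{z:\sup_g|\langle z,Pg\rangle|\le200C\sqrt{\ln d}\}$. By Markov's inequality, the resulting $z$ has $\mathbb E\|z-\gamma\|_2^2\le1+(m+1)/50$. For $f=\gamma$ and for $f=\operatorname{sgn}\gamma$,
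$$\mathbb E\langle f,Pz\rangle\ge\sqrt{2/\pi}\,\operatorname{tr}P-\big(m\,\mathbb E\|z-\gamma\|_2^2\big)^{1/2}\ge m/5.$$
Inequality (1) with $\psi=Pz$ gives the lower bound.

*Upper bound.* By Jensen's inequality, $\mathbb E\|\operatorname{sgn}\gamma\|_{\rm rad}\le\sqrt{\pi/2}\,\mathbb E\|\gamma\|_{\rm rad}$, so we treat $\gamma$ only. Take $t=d^{-1/2}$, $a=\frac12\ln d$ and $w=K^{-1}\gamma$. The covariance of $w(x)$ and $w(x\oplus S)$ is $v(-2t/(1+t^2))^{|S|}$, where $v=((1+t^2)/(1-t^2)^2)^d\to e^3$.

For $b\in\mathbb R^d$ let $q_{y,b}=\sum_S\big(\prod_{i\in S}b_i\big)\delta_{y\oplus S}$. Always $\|Kq_{y,b}\|_{\rm rad}\le\|q_{y,b}\|_1\le e^{\|b\|_1}$.

Call $b$ *small* if $\|b\|_\infty\le t/2$ and $\|b\|_2^2\le10va/d$. For small $b$,
$$Kq_{0,b}=\prod_i(1+tb_i)\,\Psi(r),\qquad r_i=\frac{t+b_i}{1+tb_i},\qquad|\ln(r_i/t)|\le4|b_i|/t.$$
The product is at most $e^{\|b\|_2}$. The center corresponding to $r$ in (4) has $a\|c\|_2^2\le4d\|b\|_2^2/a\le40v$. By symmetry, $\|Kq_{y,b}\|_{\rm rad}\le C$ for all $y$ and all small $b$.

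Put $b_i(y)=(\sqrt a/d)\,w(y\oplus\{i\})$. The covariance matrix of $(w(y\oplus\{i\}))_i$ has norm at most $5v$, so $b(y)$ is small with probability $1-e^{-\Omega(d/\ln d)}$. By convexity, $\mathbb Ee^{2\|b(y)\|_1}\le2e^{2av}=d^{O(1)}$. The Cauchy–Schwarz inequality now gives $\mathbb E\|Kq_{y,\pm b(y)}\|_{\rm rad}\le C$. Moreover,
$$\frac12\sum_y\big(q_{y,b(y)}-q_{y,-b(y)}\big)=\sqrt a\,w+\sum_{n\ge3\text{ odd}}\Big(\frac{\sqrt a}d\Big)^nZ_n,\tag{7}$$
where $Z_n(x)=\sum_{|S|=n}\prod_{i\in S}w(x\oplus(S\setminus\{i\}))$.

We estimate $\mathbb EZ_n(x)^2$ by Wick's formula, which has at most $2^nn!$ pairings for each pair $S,S'$. If $S=S'$, each pairing contributes at most $v^n$. If $S\ne S'$, there is at most one coincidence among the $2n$ sets $S\setminus\{i\}$, $S'\setminus\{j\}$, and distinct ones differ in at least two elements. Each pairing then contributes at most $v^n(4/d)^{n-1}$. Hence $\mathbb EZ_n(x)^2\le C^nd^{n+1}$.

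The last sum in (7) therefore has expected $l_1$-norm at most $m\sqrt d\sum_{n\ge3}(Ca/d)^{n/2}=o(m)$. Applying $K$ to (7) gives $\sqrt a\,\mathbb E\|\gamma\|_{\rm rad}\le Cm$. ∎

Parity has inner product at most one in absolute value with every axis-aligned unit. By (1) and (2), its radial and axis-aligned variations both equal $2^d$, the maximum on the sphere. So for radial units, almost all functions are within a factor $O(\sqrt{\ln d})$ of the worst case.

## 4 Axis-Aligned Units

For axis-aligned units, almost all functions are exponentially cheaper than parity. Put $p=2-2/\sqrt3\approx0.8453$ and
$$H=-p\ln\frac p2-(1-p)\ln(1-p)\approx1.0167,$$
$$\nu=\min_{0<s<1}\Big(p\ln\frac{3-2s}{4s}-\ln(1-s)\Big)\approx0.6716.$$
The minimum is attained at the root $s_*\approx0.5793$ of $2s^2-3(1+p)s+3p$.

**Theorem 2.** *Let $c_*=(2(H-\nu))^{-1/2}\approx1.204$. A random function satisfies, w.h.p.,*
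$$\|f\|_{\rm ax}=(c_*+o(1))\,\frac{(2+\sqrt3)^{d/2}}{\sqrt d}.$$

### 4.1 A change of coordinates

Each factor of an axis-aligned unit is a convex combination of $0$, $(1,0)$, $(0,1)$ and $(1,1)$, and these vectors are limits of such factors. So $\|\cdot\|_{\rm ax}$ is the variation with respect to the indicators of subcubes. These are indexed by the words $\omega\in\Omega=\{0,1,*\}^d$.

From now on, vectors and matrices in $\mathbb R^2$ are written in the basis $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$. The map $T_1=\operatorname{diag}(1,\sqrt3)/\sqrt2$ sends the three nonzero factors to
$$u_0=\big(\tfrac12,\tfrac{\sqrt3}2\big),\qquad u_1=\big(\tfrac12,-\tfrac{\sqrt3}2\big),\qquad u_*=(1,0).$$
These are unit vectors with mutual inner products $\pm\frac12$. Let $u_\omega=\bigotimes_iu_{\omega_i}$, $U=\{u_\omega\}$ and $T=T_1^{\otimes d}$.

For $0<s\le3/4$, let $M_s=\operatorname{diag}(1-s,s)^{\otimes d}$. Then $M_s=\mathbb E_\omega u_\omega u_\omega^T$ when the letters are independent with probabilities $2s/3$, $2s/3$, $1-4s/3$. The representation $y=\mathbb E_\omega\langle u_\omega,M_s^{-1}y\rangle u_\omega$ gives an inequality familiar from optimal design [15]:
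$$\|y\|_U^2\le\langle y,M_s^{-1}y\rangle.\tag{8}$$

Put $\kappa=3p/4=\sqrt3/(1+\sqrt3)$ and $\rho=M_\kappa$. Let $\pi$ denote the corresponding distribution $(p/2,p/2,1-p)$ on letters, and also its product on words. Since $T=(2+\sqrt3)^{d/2}\rho$,
$$\|f\|_{\rm ax}=\|Tf\|_U=(2+\sqrt3)^{d/2}\|\rho f\|_U.$$
We must show that $\mathbb E\|\rho f\|_U\sim c_*/\sqrt d$ for $f=\gamma$ and $f=\operatorname{sgn}\gamma$.

*Dual vectors.* Let $\sigma=M_{s_*}$, $\lambda(\omega)=\langle u_\omega,\sigma^{-1}u_\omega\rangle$ and $v_\omega=\sigma^{-1}u_\omega/\lambda(\omega)$. All of these factor over the letters. For single letters, $\lambda(0)=\lambda(1)\approx1.889$, $\lambda(*)\approx2.377$ and $\langle v_a,u_a\rangle=1$. For $a\ne b$, the value $|\langle v_a,u_b\rangle|$ is about $0.371$, $0.5$ or $0.629$, hence below $2/3$. We also have
$$\sum_\omega\pi(\omega)\lambda(\omega)\,v_\omega v_\omega^T=I.\tag{9}$$
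It suffices to check this for $d=1$. The left side is then $\operatorname{diag}(\alpha_1,\alpha_2)$ with $(1-s_*)\alpha_1+s_*\alpha_2=1$. The function minimized in the definition of $\nu$ is $\sum_a\pi(a)\ln\langle u_a,M_s^{-1}u_a\rangle$, and its derivative at $s_*$ is $\alpha_1-\alpha_2$. So $\alpha_1=\alpha_2=1$.

*Typical words.* Let $n(\omega)$ count the letters other than $*$, and let $\Omega_0=\{\omega:|n(\omega)-pd|\le3d^{2/3}\}$. Then $\pi(\Omega\setminus\Omega_0)\le2e^{-d^{1/3}}$. Uniformly on $\Omega_0$,
$$\pi(\omega)=e^{-Hd+o(d)},\qquad\lambda(\omega)=e^{\nu d+o(d)}.\tag{10}$$

*Typical levels.* In this section $P$ projects onto the levels $k$ with $|k-\kappa d|\le d^{2/3}$. Let $J=-\kappa\ln\kappa-(1-\kappa)\ln(1-\kappa)\approx0.6568$. The rank of $P$ is $e^{Jd+o(d)}$, the eigenvalues of $\rho$ on its range are $e^{-Jd+o(d)}$, and $\operatorname{tr}\rho(I-P)\le2e^{-2d^{1/3}}$. By (8), for all $g$ and all centered $f$ with identity covariance,
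$$\|\rho Pg\|_U\le e^{-Jd/2+o(d)}\|g\|_2,\qquad\mathbb E\|\rho(I-P)f\|_U\le2e^{-d^{1/3}}.\tag{11}$$

Finally, let $\xi_\omega=\langle u_\omega,\gamma\rangle$, let $\phi$ be the standard normal density, and let $h_n$ be the orthonormal Hermite polynomials. Recall that $\mathbb E\,h_n(\xi_\omega)h_k(\xi_{\omega'})$ equals $\langle u_\omega,u_{\omega'}\rangle^n$ if $n=k$, and zero otherwise.

### 4.2 The upper bound

We have $\rho\gamma=\sum_\omega\pi(\omega)\xi_\omega u_\omega$. We keep only the terms with large $|\xi_\omega|$, rescale them, and control the error by a Hermite expansion. Such expansions were used to construct networks with small weights in [16].

Fix a small $\delta>0$, and put
$$\tau^2=2(H-\nu-\delta)d,\qquad\eta(x)=\frac{\operatorname{sgn}(x)\,1_{\{|x|>\tau\}}}{2\phi(\tau)}.$$
For a standard normal $Z$, we have $\mathbb E|\eta(Z)|\le1/\tau$ and $\mathbb E\eta(Z)^2\le e^{\tau^2/2}$. The Hermite coefficients of $\eta$ vanish for even $n$ and equal $\eta_n=h_{n-1}(\tau)/\sqrt n$ for odd $n$. In particular $\eta_1=1$. With $R=\sum_{\omega\in\Omega_0}\pi(\omega)(\eta(\xi_\omega)-\xi_\omega)u_\omega$,
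$$\mathbb E\|\rho\gamma\|_U\le1/\tau+\pi(\Omega\setminus\Omega_0)+\mathbb E\|R\|_U.$$

Apply (8) with $s=s_*$. It gives $\mathbb E\|R\|_U^2\le\sum_{n\ge3}\eta_n^2Q_n$, where
$$Q_n=\sum_{\omega,\omega'\in\Omega_0}\pi(\omega)\pi(\omega')\lambda(\omega)\langle v_\omega,u_{\omega'}\rangle\langle u_\omega,u_{\omega'}\rangle^n\le\sum_{\omega\in\Omega_0}\pi(\omega)\lambda(\omega)\prod_i\big(\pi(\omega_i)+2^{-n}\big).$$
Since $\sum_a\pi(a)\lambda(a)(\pi(a)+1/8)<0.98$, we get $Q_n\le0.98^d$ for all $n\ge3$. Since $\pi(a)>1/7$, (10) also gives $Q_n\le e^{(\nu-H)d+o(d)}(1+7\cdot2^{-n})^d$.

Choose $N$ with $7\cdot2^{-N}<\delta/2$. The terms with $n<N$ sum to at most $d^{O(1)}0.98^d$. The others sum to at most $e^{-\delta d/2+o(d)}$, because $\sum\eta_n^2\le e^{\tau^2/2}$. Letting $\delta\to0$ gives $\mathbb E\|\rho\gamma\|_U\le(c_*+o(1))/\sqrt d$.

### 4.3 The lower bound

Let $y=\rho P\gamma$, and fix a representation $y=\sum w_\omega u_\omega$ with $\|w\|_1=\|y\|_U$. The first lemma will let us ignore a small set of words.

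**Lemma 2.** *W.h.p., every $B\subset\Omega$ with $|B|\le e^{0.65d}$ satisfies $\sum_{\omega\in B}|w_\omega|\le3e^{-d/500}$.*

*Proof.* Put $\epsilon=e^{-d/500}$. For a fixed $y'$, symmetry gives $\mathbb E\|y-y'\|_U\ge\mathbb E\|y\|_U$. By (11) and Gaussian concentration,
$$\|y-y'\|_U\ge\mathbb E\|y\|_U-\epsilon$$
except with probability $\exp(-e^{0.652d})$. W.h.p. this holds for all combinations $y'$ of at most $e^{0.65d}$ vectors $u_\omega$ with coefficients in $[-1,1]\cap3^{-d}\mathbb Z$, since there are $\exp(O(de^{0.65d}))$ of them. Also $\|y\|_U\le\mathbb E\|y\|_U+\epsilon\le1$ w.h.p. Rounding the coefficients on $B$ costs at most $\epsilon$, so
$$\sum_{\omega\notin B}|w_\omega|\ge\Big\|y-\sum_{\omega\in B}w_\omega u_\omega\Big\|_U\ge\|w\|_1-3\epsilon.\qquad∎$$

Now fix $\delta>0$, and put
$$\tau^2=2(H-\nu+\delta)d,\qquad\theta(x)=\tfrac{\tau}{10}\operatorname{sgn}(x)\,1_{\{|x|>\tau\}}.$$
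Let $\theta_N$ be $\theta$ with its Hermite components of degree below $N$ removed. The formula for $\eta_n$ shows that, for fixed $N$,
$$|\theta(x)-\theta_N(x)|\le d^{O(1)}e^{-\tau^2/2}(1+|x|)^N.\tag{12}$$
The variables $\theta_N(\xi_\omega)$ are dependent, but their sums satisfy the following moment bound.

**Lemma 3.** *For every even $q\ge2$ there is $N$ such that the following holds for all large $d$. If real numbers $a_\omega$ satisfy $|a_\omega|\le\alpha$ and $e^{-\tau^2/2}\sum a_\omega^2\le\alpha^2$, then*
$$\mathbb E\Big(\sum_\omega a_\omega\theta_N(\xi_\omega)\Big)^q\le e^d\alpha^q.$$

*Proof.* We first show that Gram matrices of linearly independent families of at most $q$ vectors $u_\omega$ have least eigenvalue at least some $c_q>0$, independently of $d$. Their entries are $\pm2^{-\operatorname{dist}(\omega,\omega')}$, with Hamming distance. Any sequence of such matrices has a subsequence of fixed size in which each entry is constant or tends to zero. By the triangle inequality the limit is block diagonal. Its blocks are Gram matrices of independent families, so it is nonsingular. This proves the claim.

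Choose $\epsilon>0$ so that Hamming balls of radius $q\epsilon d$ contain at most $e^{d/(2q)}$ words, and choose $N>2q/\epsilon$. Expand the $q$-th power. In each $q$-tuple of words, join two positions if their words are at distance at most $\epsilon d$.

Suppose some position, with word $\omega$, is isolated. The projection of $u_\omega$ onto the span of the other vectors has norm $r\le(q/c_q)^{1/2}2^{-\epsilon d}$. Conditioning on the other variables multiplies the $L^2$-norm of $h_n(\xi_\omega)$ by $r^n$ and preserves orthogonality between degrees. So the conditional expectation of $\theta_N(\xi_\omega)$ has $L^2$-norm at most $\tau r^N$. The product of the other factors has $L^2$-norm $d^{O(1)}$. All such tuples together contribute at most $d^{O(1)}3^{qd}2^{-\epsilon Nd}\alpha^q=o(\alpha^q)$.

In any other tuple, each of the $l$ connected components has at least two positions. Choose in each component a representative with the largest $|a_\omega|$. The variables $\xi_\omega$ of the representatives have correlations at most $2^{-\epsilon d}$ in absolute value. By considering their signed sums, any $j$ of them all exceed $\tau$ in absolute value with probability at most
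$$2^j\exp\Big(-\frac{j\tau^2}{2(1+q2^{-\epsilon d})}\Big)=O(e^{-j\tau^2/2}).$$
By (12), $|\theta_N(x)|\le d^{O(1)}(1+|x|)^N(1_{\{|x|>\tau\}}+e^{-\tau^2/2})$. Apply Hölder's inequality with exponent $d$ on the polynomial factors. The expected product of the $q$ factors $|\theta_N|$ is then at most $d^{O(1)}e^{-l\tau^2/2}$.

The product of the coefficients is at most $\alpha^{q-2l}\prod a_\omega^2$ in absolute value, the product being over the representatives. Given the partition and the representatives, the other words can be chosen in at most $e^{d/2}$ ways. These tuples therefore contribute at most $d^{O(1)}e^{d/2}\alpha^q$. ∎

*The test function.* Let $\mu(k)=1$ for $|k-\kappa d|\le d^{2/3}$, let $\mu(k)=0$ for $|k-\kappa d|\ge2d^{2/3}$, and interpolate linearly. Let $\Pi$ multiply level $k$ by $\mu(k)$. For an $N$ chosen below, put
$$\psi=\Pi\gamma-z,\qquad z=\sum_{\omega\in\Omega_0}\theta_N(\xi_\omega)v_\omega.$$
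The term $z$ is designed to reduce the large correlations of $\Pi\gamma$ with $U$.

The squared coefficients $\langle u_\omega,\chi_S\rangle^2$ give $|S|$ the binomial distribution with parameters $n(\omega)$ and $3/4$. So $\mu_\omega=\mu(3n(\omega)/4)$ satisfies $\|\Pi u_\omega-\mu_\omega u_\omega\|_2\le d^{-1/6}$. It vanishes outside $\Omega_0$. By (3), w.h.p. for all $\omega$,
$$|\xi_\omega|\le2\sqrt d,\qquad|\langle P\gamma,u_\omega\rangle|\le2\sqrt d,\qquad|\langle\Pi\gamma,u_\omega\rangle-\mu_\omega\xi_\omega|\le2d^{1/3}.\tag{13}$$

Choose $\epsilon_0>0$ so that Hamming balls of radius $\epsilon_0d$ contain at most $V=e^{d/1000}$ words. Call two words *near* if their distance is at most $\epsilon_0d$. Define the local sums
$$L_{\omega'}=\sum_{\omega\in\Omega_0\text{ near }\omega'}\theta(\xi_\omega)\langle v_\omega,u_{\omega'}\rangle.$$

For fixed $\omega'$, consider the coefficients $\langle v_\omega,u_{\omega'}\rangle$ with $\omega\in\Omega_0$ not near $\omega'$. They are at most $(2/3)^{\epsilon_0d}$ in absolute value. By (9) and (10), their squares sum to at most $e^{(H-\nu)d+o(d)}$. So Lemma 3 applies with $\alpha=e^{-cd}$, where $c=\min(\delta,\epsilon_0)/3$.

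Take an even $q\ge6/c$ and the corresponding $N$. By Markov's inequality, these words contribute more than $\sqrt\alpha$ in absolute value to $\langle z,u_{\omega'}\rangle$ with probability at most $e^{-2d}$. Take a union bound over $\omega'$ and apply (12) and (13) to the near words. W.h.p., uniformly in $\omega'$,
$$|\langle z,u_{\omega'}\rangle-L_{\omega'}|\le e^{-\Omega(d)}.\tag{14}$$

*Correlation with $y$.* The variable $\langle\Pi\gamma,y\rangle=\langle\gamma,\rho P\gamma\rangle$ has mean $1-o(1)$ and variance $o(1)$. Also
$$\langle z,y\rangle=\sum_\omega\pi(\omega)\langle z,u_\omega\rangle\langle P\gamma,u_\omega\rangle,\qquad\mathbb E|L_\omega|\le V\tau e^{-\tau^2/2}.$$
By (13), (14) and Markov's inequality, $\langle z,y\rangle=o(1)$ w.h.p. Hence $\langle\psi,y\rangle=1+o(1)$ w.h.p.

*Correlations with $U$.* Call $\omega'$ *exceptional* if the words of $\Omega_0$ near it include one with $|\xi_\omega|>1.1\tau$ or two with $|\xi_\omega|>0.9\tau$. A signed sum of two distinct variables $\xi_\omega$ has variance at most $3$. So both exceed $0.9\tau$ in absolute value with probability at most $4e^{-1.08\tau^2/2}$. As $H-1.08(H-\nu)<0.645$, the expected number of exceptional words is
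$$O\big(V^2|\Omega_0|e^{-1.08\tau^2/2}\big)\le e^{0.648d}.$$
W.h.p. there are at most $e^{0.65d}$ of them.

If $\omega'$ is not exceptional, then $L_{\omega'}$ has at most one nonzero term, and $|\mu_{\omega'}\xi_{\omega'}-L_{\omega'}|\le\tau$. There are three cases:

- There is no such term. Then $|\mu_{\omega'}\xi_{\omega'}|\le\tau$.
- The term belongs to $\omega'$. Then it equals $0.1\tau\operatorname{sgn}\xi_{\omega'}$, and $|\xi_{\omega'}|\le1.1\tau$.
- The term belongs to another word. Then it is at most $0.1\tau$ in absolute value, and $|\mu_{\omega'}\xi_{\omega'}|\le0.9\tau$.

By (13) and (14), $|\langle\psi,u_{\omega'}\rangle|\le\tau+O(d^{1/3})$ for these words. For exceptional words it is $O(V\sqrt d)$. Lemma 2 now gives, w.h.p.,
$$1+o(1)=\sum_\omega w_\omega\langle\psi,u_\omega\rangle\le(\tau+O(d^{1/3}))\|y\|_U+O(V\sqrt d\,e^{-d/500}).$$
The last term tends to zero. Using (11) and letting $\delta\to0$, we get $\mathbb E\|\rho\gamma\|_U\ge(c_*-o(1))/\sqrt d$.

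### 4.4 Functions with values in $\{-1,1\}$

We use the following consequence of [17, Proposition 3.1]. Suppose that a centered random vector $Y$ and a square-integrable random matrix $\Theta$ satisfy $\mathbb E\langle Y,F(Y)\rangle=\mathbb E\langle\Theta,\nabla F(Y)\rangle_{\rm HS}$ for all smooth test fields $F$. Then $Y$ can be coupled with a standard Gaussian vector $Z$ so that $\mathbb E\|Y-Z\|_2^2\le\mathbb E\|\Theta-I\|_{\rm HS}^2$.

Fix $\epsilon\in(0,1)$ and let $f=\sqrt{1-\epsilon^2}\operatorname{sgn}\gamma+\epsilon\gamma'$, where $\gamma'$ is an independent copy of $\gamma$. Let $\varphi$ be the density of $f(x)$, and put $k(r)=\varphi(r)^{-1}\int_r^\infty s\varphi(s)\,ds$. This function is continuous and tends to $\epsilon^2$ at $\pm\infty$, so it is bounded. Also $\mathbb Ek(f(x))=1$.

On the range of $P$, of dimension $M$, integration by parts shows that $Y=Pf$ and $\Theta=\sum_xk(f(x))(P\delta_x)(P\delta_x)^T$ satisfy the hypothesis. As $\|P\delta_x\|_2^2=M/m$, the coupling has mean squared error $O_\epsilon(M^2/m)$. By (11) and $J<\ln2$,
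$$\big|\mathbb E\|\rho f\|_U-\mathbb E\|\rho\gamma\|_U\big|\le e^{(J-\ln2)d/2+o(d)}+4e^{-d^{1/3}}=o(d^{-1/2}).$$
By the triangle inequality, $\mathbb E\|\rho f\|_U$ differs from $\sqrt{1-\epsilon^2}\,\mathbb E\|\rho\operatorname{sgn}\gamma\|_U$ by at most $\epsilon\,\mathbb E\|\rho\gamma\|_U$. Letting $d\to\infty$ and then $\epsilon\to0$ completes the proof of Theorem 2. ∎

## 5 Approximation and General Covariances

The cost in Theorem 2 comes from levels near $0.634d$, which carry an exponentially small part of the norm of a random function. Approximation and classification are therefore cheaper. Their base is $12^{1/4}\approx1.861$.

**Theorem 3.** *(i) Fix $\varepsilon\in(0,1)$, and let $z$ satisfy $\Pr(Z>z)=\varepsilon^2$ for a standard normal $Z$. A random function satisfies, w.h.p.,*
$$\min\{\|h\|_{\rm ax}:\|f-h\|_2\le\varepsilon\|f\|_2\}=12^{d/4}\,3^{(z+o(1))\sqrt d/4}.$$
*(ii) A random $\{-1,1\}$-valued function satisfies, w.h.p.,*
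$$\min\{\|h\|_{\rm ax}:f(x)h(x)\ge1\text{ for all }x\}=12^{d/4}e^{O(d^{2/3})}.$$

*Proof.* The operator $T$ multiplies level $k$ by $2^{-d/2}3^{k/2}$ and maps subcube indicators $g$ to unit vectors. So (8) with $s=1/2$, and (3), give for any prescribed $k=k(d)$, w.h.p.,
$$\|P_{\le k}f\|_{\rm ax}\le2^{d/2}3^{k/2},\qquad\max_g|\langle P_{>k}f,g\rangle|\le2\sqrt d\,2^{d/2}3^{-k/2}.\tag{15}$$

(i) For $k=(d+z'\sqrt d)/2$, the ratio $\|P_{>k}f\|_2^2/m$ tends in probability to $\Pr(Z>z')$. If $z'>z$, then $h=P_{\le k}f$ is admissible w.h.p. If $z'<z$, put $\psi=P_{>k}f$. Every admissible $h$ has $\langle h,\psi\rangle\ge\|\psi\|_2^2-\varepsilon\sqrt m\|\psi\|_2=\Omega(m)$. Apply (1) and (15), and let $z'\to z$.

(ii) Let $k_\pm=d/2\pm d^{2/3}$. The diagonal entries of $P_{>k_+}$ and $P_{\le k_-}$ are at most $e^{-2d^{1/3}}$. By (3), w.h.p. both projections of $f$ are at most $1/2$ in absolute value everywhere. So $h=2P_{\le k_+}f$ is admissible. Conversely, $\psi=P_{>k_-}f$ satisfies $\psi f\ge1/2$ everywhere, so every admissible $h$ has $\langle h,\psi\rangle\ge m/2$. Apply (1) and (15). ∎

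For arbitrary covariances, the method of [5] gives the right exponent.

**Proposition 2.** *A random function satisfies $\Omega(d^{-3/2}2^{d/2})\le\|f\|_{\rm full}\le(d+1)2^{d/2}$ w.h.p.*

*Proof.* Indicators of hyperplanes are limits of Gaussian units, so $\|2^{d/2}\chi_S\|_{\rm full}\le d+1$. Expanding $f$ in the basis $\chi_S$ and using the Cauchy–Schwarz inequality gives the upper bound.

Each unit is an average of indicators of its superlevel sets. These are half-spaces in the $O(d^2)$ monomials of degree at most two, so they cut out $2^{O(d^3)}$ subsets of $X$. By a union bound, w.h.p. $|\langle f,g\rangle|=O(d^{3/2}2^{d/2})$ for all units $g$. Apply (1) with $\psi=f$. ∎

## 6 Discussion

The three Gaussian dictionaries have the same supremum of norms, and each has polynomially many parameters. Estimates based on their size do not distinguish their exponents. Nevertheless, their typical variations have the different bases $2$, $\sqrt{2+\sqrt3}$ and $\sqrt2$. Thus the lower bound of [5] can essentially be squared for positive semidefinite kernels and radial Gaussians, while its exponent is optimal for general Gaussians.

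Subcube indicators are conjunctions of literals. Theorems 2 and 3 therefore also give the least weight of a random function as a real linear combination of conjunctions, and as a weighted vote of conjunctions with margin one.

Our results concern units of height one on the Boolean cube, and the upper bounds do not limit the number of units. We have not determined whether $2^{-d}\sqrt{\ln d}\,\|f\|_{\rm rad}$ converges.
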